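\documentclass[10pt, letterpaper, oneside, reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem}
\usepackage[colorlinks=true, linkcolor=red, citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\ds}{\displaystyle}
\newcommand{\st}{\mathrm{s.t.}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Wasserstein Robust Fair Classification via Groupwise Translations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
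Wang, Nguyen and Hanasusanto showed that training a linear classifier under an equal opportunity constraint, robustly over a type-$\infty$ Wasserstein ball, can be cast as a mixed binary conic program. We give a shorter, self-contained proof. The model can be written in terms of probabilities of open half-spaces, and these are maximized by translating each group of samples rigidly. The argument uses only the definition of the dual norm and the continuity of probability measures. It needs no optimal coupling, no decomposition of the ambiguity set and no interchange theorem. It also yields the hinge loss reformulation and shows that the margins in the model do not affect its optimal value. Combined with linear programming duality, the same translations cover uncertain labels and sensitive attributes.
\end{abstract}

\maketitle

\section{Introduction}

A classifier that screens applicants satisfies equal opportunity if it accepts qualified applicants from two groups at the same rate~\cite{HPS}. Rates that agree on the training sample may differ on new data. Wang, Nguyen and Hanasusanto~\cite{WNH} therefore bound the difference for every distribution in a type-$\infty$ Wasserstein ball around the sample. Their main result~\cite[Theorem~3.5]{WNH} reformulates the resulting $\eps$-distributionally robust fairness-aware classification ($\eps$-DRFC) problem as a mixed binary conic program. All numbering and comparisons below refer to the arXiv version of their paper.

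Earlier work evaluates worst cases over such a ball in two main ways. The first moves the supremum inside the expectation. For an empirical center, the resulting formula is given by Bertsimas, Shtern and Sturt~\cite{BSS} and is used by Xie~\cite{Xie}. Jiang and Xie~\cite[Proposition~8]{JX} treat chance constraints, and Zhang, Yang and Gao~\cite[Section~5.1]{ZYG} derive a general version from an interchangeability principle. The second way identifies the worst-case probability of a set with the nominal probability of its enlargement. Pydi and Jog~\cite[Lemma~5.1]{PJ} prove this for Borel sets by measurable selection.

The proof in~\cite{WNH} is of the first kind. It represents each member of the ball as a mixture of $N$ measures, each supported within distance $\rho$ of one sample. This step is stated without proof, and it amounts to the existence of a coupling that meets the radius $\rho$ with no slack. The proof then turns the fairness gap into the expectation of a signed function and passes to samplewise suprema and infima. Finally, it converts the infima into suprema and removes the suprema with an epigraph lemma.

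We instead write down the worst-case distributions and verify them by one inclusion of events. Both ingredients have precedents. The inclusion is the easy direction of Strassen's theorem~\cite{Str}; see~\cite{GS} for the type-$\infty$ distance. Attacking a linear classifier by moving a whole class in one direction is familiar in adversarial learning~\cite{GSS, BCM}. The formula in our only lemma is the half-space case of that of Pydi and Jog, applied group by group, and we do not claim it as new. Our point is that \emph{open} half-spaces suffice for the whole model, and that for them the formula follows in a few lines from the definition of the distance.

\medskip
\noindent\textbf{Contributions.} This note offers the following.
\begin{itemize}[leftmargin=5mm]
\item \textbf{A direct proof of the reformulation:} We prove \cite[Theorem~3.5]{WNH} for every norm and radius, with an explicit condition on the big-M constant. Openness of the half-spaces removes the need for an optimal coupling. Three explicit distributions replace the samplewise optimization problems.
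\item \textbf{Independence of the margins:} The same distributions show that the $\eps$-DRFC model, introduced as a conservative approximation, has the same optimal value and optimal classifiers as the problem it approximates. This also reconciles two different constants in the statement and the proof of \cite[Theorem~3.5]{WNH}.
\item \textbf{The companion reformulations:} The hinge loss theorem follows by integrating our lemma. For a general ground metric, one argument treats both losses.
\end{itemize}

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:main} contains the complete proof of the main theorem. Sections~\ref{sec:hinge} and~\ref{sec:general} treat the hinge loss and the general ground metric.

\medskip
\noindent\textbf{Notations.} We write $[N]=\{1,\dots,N\}$, $\II(\cdot)$ for the indicator of a statement and $\delta_\xi$ for the point mass at $\xi$. An arbitrary norm $\|\cdot\|$ on $\R^d$ is fixed, with dual norm $\|w\|_*=\max_{\|u\|\le1}w^\top u$. For $a\in\{0,1\}$ we put $a'=1-a$. By convention, $\infty\cdot0=0$.

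\section{The Robust Fairness-aware Classification Model}\label{sec:model}

Let $X\in\R^d$ be the feature vector, $A\in\{0,1\}$ the sensitive attribute and $Y\in\{-1,1\}$ the label. We call each of the four pairs $(a,y)$ a \emph{group}. The samples $(\hat x_i,\hat a_i,\hat y_i)$, $i\in[N]$, have empirical distribution $\hat\PP$. Put
\[
\mc I_{ay}=\{i\in[N]:(\hat a_i,\hat y_i)=(a,y)\},\qquad \hat p_{ay}=|\mc I_{ay}|/N.
\]
We assume that $\mc I_{01}$ and $\mc I_{11}$ are nonempty, since otherwise the true positive rates are undefined.

\begin{definition}[Type-$\infty$ Wasserstein ambiguity set]
For $\kappa_{\mc A},\kappa_{\mc Y}\in[0,\infty]$, let $W_\infty(\QQ_1,\QQ_2)$ be the infimum, over all couplings of $\QQ_1$ and $\QQ_2$, of the essential supremum of the ground metric
\[
\|x_1-x_2\|+\kappa_{\mc A}|a_1-a_2|+\kappa_{\mc Y}|y_1-y_2|.
\]
For $\rho\in[0,\infty)$, the ambiguity set is
\[
\BB=\big\{\QQ:\ W_\infty(\QQ,\hat\PP)\le\rho,\quad \QQ(A=a,Y=y)=\hat p_{ay}\ \ \forall(a,y)\big\}.
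\]
\end{definition}

A pair $(w,b)\in\R^d\times\R$ defines the classifier that predicts $1$ exactly when $w^\top x+b\ge0$. Throughout, we abbreviate
\[
S=w^\top X+b,\qquad s_i=w^\top\hat x_i+b,\qquad r=\rho\|w\|_*.
\]
Let $\QQ_{a1}$ denote $\QQ$ conditioned on $(A,Y)=(a,1)$. Given a tolerance $\eta\ge0$ and margins $m,\eps>0$, consider
\begin{equation}\label{eq:dro}
\begin{array}{cl}
\ds\min_{w,b}&\ds\sup_{\QQ\in\BB}\ \QQ(YS<m)\\[2mm]
\st&\ds\sup_{\QQ\in\BB}\ \big[\QQ_{a1}(S>-\eps)-\QQ_{a'1}(S\ge0)\big]\le\eta\qquad\forall a\in\{0,1\}.
\end{array}
\end{equation}
The $\eps$-DRFC model of~\cite{WNH} is the case $m=\eps$.

\section{Reformulation of the $\eps$-DRFC Model}\label{sec:main}

In this section and the next, attributes and labels are trusted, that is, $\kappa_{\mc A}=\kappa_{\mc Y}=\infty$.

\begin{theorem}[$\eps$-DRFC reformulation]\label{thm:main}
Problem~\eqref{eq:dro} is equivalent to the mixed binary conic program
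\begin{equation}\label{eq:mip}
\begin{array}{cll}
\min&\ds\frac1N\sum_{i=1}^N t_i\\[3mm]
\st&w\in\R^d,\ b\in\R,\ t,\lambda^0,\lambda^1\in\{0,1\}^N,\\[1mm]
&-\hat y_i(w^\top\hat x_i+b)+\rho\|w\|_*+m\le Mt_i&\forall i\in[N],\\[1mm]
&w^\top\hat x_i+b+\rho\|w\|_*+\eps\le M\lambda_i^a&\forall i\in\mc I_{a1},\ \forall a\in\{0,1\},\\[1mm]
&-w^\top\hat x_i-b+\rho\|w\|_*\le M\lambda_i^a&\forall i\in\mc I_{a'1},\ \forall a\in\{0,1\},\\[1mm]
&\ds\frac1{|\mc I_{a1}|}\sum_{i\in\mc I_{a1}}\lambda_i^a+\frac1{|\mc I_{a'1}|}\sum_{i\in\mc I_{a'1}}\lambda_i^a-1\le\eta&\forall a\in\{0,1\},
\end{array}
\end{equation}
in the following sense.
\begin{enumerate}[label=(\roman*), leftmargin=8mm]
\item For any $M$, each feasible point of~\eqref{eq:mip} gives a pair $(w,b)$ that is feasible in~\eqref{eq:dro} with no larger objective value.
\item Each feasible pair $(w,b)$ of~\eqref{eq:dro} extends to a feasible point of~\eqref{eq:mip} with the same objective value, provided that $M\ge M(w,b):=\max_i|s_i|+r+\max\{m,\eps\}$.
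\item For all sufficiently large $M$, the two problems attain the same optimal value, and each minimizer of~\eqref{eq:mip} gives a minimizer of~\eqref{eq:dro}.
\end{enumerate}
\end{theorem}

The constant $M$ is left unspecified in~\cite{WNH}. The threshold in~(ii) has to depend on $(w,b)$: the pair $(0,b)$ is feasible in~\eqref{eq:dro} for every $b\ge0$, whereas~\eqref{eq:mip} then requires $b+\eps\le M$. The proof of the theorem rests on one lemma.

\begin{lemma}[Worst-case translation]\label{lem:shift}
Fix $(w,b)$ and a sign $\sigma_{ay}\in\{-1,1\}$ for each group. Choose $u$ with $\|u\|\le1$ and $w^\top u=\|w\|_*$. Let $\PP^\sigma$ be obtained from $\hat\PP$ by translating the samples of each group $(a,y)$ by $\sigma_{ay}\rho u$. Then $\PP^\sigma\in\BB$, and for all $\QQ\in\BB$, all groups $(a,y)$ and all $e\in\R$,
\begin{equation}\label{eq:key}
\QQ(\sigma_{ay}S+e>0,\ A=a,\ Y=y)\ \le\ \frac1N\sum_{i\in\mc I_{ay}}\II(\sigma_{ay}s_i+r+e>0),
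\end{equation}
with equality for $\QQ=\PP^\sigma$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The translation keeps each sample in its group, moves it by at most $\rho$, and raises $\sigma_{ay}s_i$ by exactly $r$. Hence $\PP^\sigma$ lies in $\BB$ and gives equality.

Now let $\QQ\in\BB$ and $\alpha>0$. By the definition of $W_\infty$, we can couple $(X,A,Y)\sim\QQ$ with $(\hat X,\hat A,\hat Y)\sim\hat\PP$ so that $(A,Y)=(\hat A,\hat Y)$ and $\|X-\hat X\|\le\rho+\alpha$ almost surely. Then $S$ differs from $\hat S=w^\top\hat X+b$ by at most $r+\alpha\|w\|_*$, and therefore
\[
\QQ\big(\sigma_{ay}S+e>\alpha\|w\|_*,\ A=a,\ Y=y\big)\le\hat\PP\big(\sigma_{ay}\hat S+r+e>0,\ \hat A=a,\ \hat Y=y\big).
\]
The right side is that of~\eqref{eq:key}. As $\alpha\downarrow0$, the events on the left increase to the event in~\eqref{eq:key}, because its inequality is strict. Passing to the limit proves~\eqref{eq:key}.
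\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:shift} with $\sigma_{ay}=-y$ and $e=m$, and sum over the groups:
\begin{equation}\label{eq:obj}
\max_{\QQ\in\BB}\QQ(YS<m)=\frac1N\sum_{i=1}^N\II(-\hat y_is_i+r+m>0).
\end{equation}
For fixed $a$, the bracket in~\eqref{eq:dro} equals $\QQ_{a1}(S+\eps>0)+\QQ_{a'1}(-S>0)-1$. Apply the lemma with $\sigma_{a1}=1$, $\sigma_{a'1}=-1$ and arbitrary other signs, and divide~\eqref{eq:key} by the mass of the group. The same $\PP^\sigma$ maximizes both probabilities, so the maximum of the bracket is
\begin{equation}\label{eq:gap}
\frac1{|\mc I_{a1}|}\sum_{i\in\mc I_{a1}}\II(s_i+r+\eps>0)+\frac1{|\mc I_{a'1}|}\sum_{i\in\mc I_{a'1}}\II(-s_i+r>0)-1.
\end{equation}

Program~\eqref{eq:mip} is obtained by replacing each indicator $\II(z>0)$ in~\eqref{eq:obj} and~\eqref{eq:gap} with a binary variable $\ell$ subject to $z\le M\ell$. This constraint forces $\ell\ge\II(z>0)$, which proves~(i). If $M\ge M(w,b)$, then every such $z$ is at most $M$, so the choice $\ell=\II(z>0)$ is allowed, which proves~(ii). Finally, $(0,0)$ is feasible in~\eqref{eq:dro} and~\eqref{eq:obj} takes finitely many values, so~\eqref{eq:dro} has a minimizer $(w^\star,b^\star)$. For $M\ge M(w^\star,b^\star)$, claims~(i) and~(ii) give~(iii).
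\end{proof}

With $m=\eps$, program~\eqref{eq:mip} is the one derived in the proof of \cite[Theorem~3.5]{WNH}. The program displayed in the statement of that theorem has $m=1$ instead. To cover it as well, we compare~\eqref{eq:dro} with the margin-free problem that it was designed to approximate:
\begin{equation}\label{eq:exact}
\min_{w,b}\Big\{\sup_{\QQ\in\BB}\QQ(YS\le0)\ :\ \sup_{\QQ\in\BB}\big|\QQ_{01}(S\ge0)-\QQ_{11}(S\ge0)\big|\le\eta\Big\}.
\end{equation}

\begin{proposition}[Independence of the margins]\label{prop:margin}
For all $m,\eps>0$, problems~\eqref{eq:dro} and~\eqref{eq:exact} have the same optimal value, and the same minimizers up to positive scaling.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
We have $\{S\ge0\}\subseteq\{S>-\eps\}$ and $\{YS\le0\}\subseteq\{YS<m\}$. Thus, as observed in~\cite{WNH}, a feasible pair of~\eqref{eq:dro} is feasible in~\eqref{eq:exact} with no larger objective value.

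Conversely, let $(w,b)$ be feasible in~\eqref{eq:exact}. One vector $u$ serves in Lemma~\ref{lem:shift} for all multiples $(kw,kb)$ with $k>0$. Hence the same three finitely supported distributions attain the three suprema in~\eqref{eq:dro} for every $k$. Take $k$ so large that $k|S|\ge\max\{m,\eps\}$ at each of their atoms with $S\ne0$. At all of their atoms we then have
\[
kS>-\eps\iff S\ge0,\qquad kYS<m\iff YS\le0.
\]
So $(kw,kb)$ is feasible in~\eqref{eq:dro}, with objective value at most that of $(w,b)$ in~\eqref{eq:exact}. The two comparisons give both assertions.
\end{proof}

\begin{remark}[The displayed program of~\cite{WNH}]
Positive scaling of $(w,b)$ does not change the classifier. By Theorem~\ref{thm:main} and Proposition~\ref{prop:margin}, the program with $m=1$ and large $M$ therefore has the optimal value of the $\eps$-DRFC model and returns optimal classifiers for it. Each optimal classifier arises in this way once $M$ is large enough. Equality of the objective values at every fixed $(w,b)$ does require $m=\eps$. For $\eps\ne1$, it fails at $w=0$, $b=\min\{1,\eps\}$, where the positive samples count as errors under only one of the two margins.
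\end{remark}

\section{Reformulation of the Hinge Model}\label{sec:hinge}

Let $h(z)=\max\{0,1+z\}$. For a tolerance $\zeta$, the hinge model (HDRFC) of~\cite{WNH} is
\begin{equation}\label{eq:hinge}
\begin{array}{cl}
\ds\min_{w,b}&\ds\sup_{\QQ\in\BB}\ \EE_\QQ[h(-YS)]\\[2mm]
\st&\ds\sup_{\QQ\in\BB}\ \big(\EE_{\QQ_{a1}}[h(S)]+\EE_{\QQ_{a'1}}[h(-S)]\big)\le\zeta+1\qquad\forall a\in\{0,1\}.
\end{array}
\end{equation}
Its reformulation \cite[Theorem~4.3]{WNH} needs no further work on the ambiguity set.

\begin{theorem}[HDRFC reformulation]\label{thm:hinge}
Problem~\eqref{eq:hinge} is equivalent to the conic program
\[
\begin{array}{cll}
\min&\ds\frac1N\sum_{i=1}^N t_i\\[3mm]
\st&w\in\R^d,\ b\in\R,\ t,\lambda^0,\lambda^1\in[0,\infty)^N,\\[1mm]
&1-\hat y_is_i+r\le t_i&\forall i\in[N],\\[1mm]
&1+s_i+r\le\lambda_i^a\quad\forall i\in\mc I_{a1},\qquad 1-s_i+r\le\lambda_i^a\quad\forall i\in\mc I_{a'1}&\forall a\in\{0,1\},\\[1mm]
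&\ds\frac1{|\mc I_{a1}|}\sum_{i\in\mc I_{a1}}\lambda_i^a+\frac1{|\mc I_{a'1}|}\sum_{i\in\mc I_{a'1}}\lambda_i^a-1\le\zeta&\forall a\in\{0,1\}.
\end{array}
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hinge}]
We have $h(z)=\int_{-\infty}^1\II(z+e>0)\,\mathrm de$. By Tonelli's theorem, integrating~\eqref{eq:key} over $e\le1$ gives
\[
\EE_\QQ\big[h(\sigma_{ay}S)\,\II(A=a,Y=y)\big]\le\frac1N\sum_{i\in\mc I_{ay}}h(\sigma_{ay}s_i+r),
\]
with equality at $\PP^\sigma$. With the signs used for~\eqref{eq:obj} and~\eqref{eq:gap}, the suprema in~\eqref{eq:hinge} are therefore
\[
\frac1N\sum_{i=1}^Nh(-\hat y_is_i+r)\qquad\text{and}\qquad\frac1{|\mc I_{a1}|}\sum_{i\in\mc I_{a1}}h(s_i+r)+\frac1{|\mc I_{a'1}|}\sum_{i\in\mc I_{a'1}}h(-s_i+r).
\]
The program replaces each $h(z)$ by a variable $\ell\ge0$ with $\ell\ge1+z$, whose least admissible value is $h(z)$.
\end{proof}

\section{Reformulations with a General Ground Metric}\label{sec:general}

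Now let $\kappa_{\mc A}$ and $\kappa_{\mc Y}$ be finite, so that samples may change groups. Write $G=(A,Y)$ and $\hat g_i=(\hat a_i,\hat y_i)$. For $\gamma\in[0,1]$, the ambiguity set $\mc B_\gamma$ is defined in~\cite{WNH} as the set of averages $\QQ=N^{-1}\sum_i\pi_i$ of probability measures such that
\[
W_\infty(\pi_i,\delta_{(\hat x_i,\hat g_i)})\le\rho\quad\forall i,\qquad\QQ(G=g)=\hat p_g\quad\forall g,\qquad\sum_i\pi_i(G=\hat g_i)\ge(1-\gamma)N.
\]
After moving to the group $g=(a,y)$, sample $i$ has the remaining radius
\[
\rho_{ig}=\rho-\kappa_{\mc A}|a-\hat a_i|-\kappa_{\mc Y}|y-\hat y_i|.
\]
Put $r_{ig}=\rho_{ig}\|w\|_*$ and $\mc J=\{(i,g):\rho_{ig}\ge0\}$. For $v\in\R^{\mc J}$, define
\[
D(v)=\min_{\nu\in\R^N,\,\mu\in\R^4,\,\theta\ge0}\Big\{\frac1N\sum_i\nu_i+\sum_g\hat p_g\mu_g-(1-\gamma)\theta\ :\ v_{ig}\le\nu_i+\mu_g-\theta\,\II(g=\hat g_i)\ \ \forall(i,g)\in\mc J\Big\}.
\]
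The following table defines arrays $v^{\mathrm{obj}},v^0,v^1$ and a bound $\beta$ for each model.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
&\eps\text{-DRFC}&\text{HDRFC}\\\hline
v^{\mathrm{obj}}_{ig},\ g=(\cdot,y)&\II(-ys_i+r_{ig}+\eps>0)&h(-ys_i+r_{ig})\\
v^a_{ig},\ g=(a,1)&\hat p_g^{-1}\,\II(s_i+r_{ig}+\eps>0)&\hat p_g^{-1}h(s_i+r_{ig})\\
v^a_{ig},\ g=(a',1)&\hat p_g^{-1}\big(\II(-s_i+r_{ig}>0)-1\big)&\hat p_g^{-1}h(-s_i+r_{ig})\\
v^a_{ig},\ g=(\cdot,-1)&0&0\\
\beta&\eta&\zeta+1
\end{array}
\]

\begin{theorem}[General reformulation]\label{thm:general}
Replace $\BB$ by $\mc B_\gamma$ in~\eqref{eq:dro} with $m=\eps$, or in~\eqref{eq:hinge}. For every $(w,b)$, the objective value is $D(v^{\mathrm{obj}})$, and the constraints are equivalent to $D(v^0)\le\beta$ and $D(v^1)\le\beta$.
\end{theorem}

As in~\cite{WNH}, we reduce to a finite linear program. We then use linear programming duality: if a linear program has a finite optimal value, then its dual attains the same value~\cite[Chapter~7]{Sch}.

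\begin{proof}[Proof of Theorem~\ref{thm:general}]
The group masses are fixed. Hence each quantity to be maximized has the form $\EE_\QQ[f_G(\sigma_GS)]$, with the signs of Section~\ref{sec:main} and nondecreasing functions $f_g$. The corresponding array in the table is $v_{ig}=f_g(\sigma_gs_i+r_{ig})$. It suffices to show that the maximum is $D(v)$.

Let $\QQ=N^{-1}\sum_i\pi_i\in\mc B_\gamma$. A measure has only one coupling with a point mass, so $\|X-\hat x_i\|\le\rho_{iG}$ holds $\pi_i$-almost surely. In particular, $(i,G)\in\mc J$ and $\sigma_GS\le\sigma_Gs_i+r_{iG}$. The expectation is thus at most $\sum_{\mc J}q_{ig}v_{ig}$, where the masses $q_{ig}=\pi_i(G=g)/N$, $(i,g)\in\mc J$, satisfy
\begin{equation}\label{eq:poly}
q\ge0,\qquad\sum_gq_{ig}=\frac1N\quad\forall i,\qquad\sum_iq_{ig}=\hat p_g\quad\forall g,\qquad\sum_iq_{i\hat g_i}\ge1-\gamma.
\end{equation}
Conversely, let $q\in\R^{\mc J}$ satisfy~\eqref{eq:poly}, and take $u$ as in Lemma~\ref{lem:shift}. The measures $\pi_i=N\sum_gq_{ig}\,\delta_{(\hat x_i+\sigma_g\rho_{ig}u,\,g)}$ define a member of $\mc B_\gamma$ with expectation exactly $\sum_{\mc J}q_{ig}v_{ig}$. The worst case is therefore the maximum of this sum over the polytope~\eqref{eq:poly}. The polytope is bounded and contains $q_{ig}=\II(g=\hat g_i)/N$, and the dual of this linear program is the one defining $D(v)$.
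\end{proof}

To obtain explicit programs, treat the three copies of $(\nu,\mu,\theta)$ as decision variables. Splitting each upper bound on a hinge into two inequalities gives \cite[Theorem~5.1]{WNH}. Since $D$ is nondecreasing, indicators can be replaced by binary variables exactly as in the proof of Theorem~\ref{thm:main}, which gives \cite[Theorem~D.1]{WNH}. We obtain both statements with corrected indices. In their last constraints, the coefficient of $\mu^a_g$ is $\hat p_g$. In the objective constraints of Theorem~D.1, the new label $y$ replaces $\hat y_i$, and there is one binary variable for each $(i,g)\in\mc J$.

\section{Concluding remarks}

With trusted attributes and labels, a given linear classifier needs to be tested against only three distributions. One translates the two classes in opposite directions and determines the worst-case error. The other two translate the two positively labeled groups in opposite directions and determine the worst-case unfairness. The mixed binary program evaluates the classifier on these three translated samples, and the hinge program does the same with a different loss.

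\begin{thebibliography}{99}

\bibitem{BSS} D.~Bertsimas, S.~Shtern, and B.~Sturt. A data-driven approach to multistage stochastic linear optimization. \emph{Management Science}, 69(1):51--74, 2023.

\bibitem{BCM} A.~N. Bhagoji, D.~Cullina, and P.~Mittal. Lower bounds on adversarial robustness from optimal transport. arXiv:1909.12272, 2019.

\bibitem{GS} C.~R. Givens and R.~M. Shortt. A class of Wasserstein metrics for probability distributions. \emph{Michigan Mathematical Journal}, 31(2):231--240, 1984.

\bibitem{GSS} I.~J. Goodfellow, J.~Shlens, and C.~Szegedy. Explaining and harnessing adversarial examples. In \emph{International Conference on Learning Representations}, 2015.

\bibitem{HPS} M.~Hardt, E.~Price, and N.~Srebro. Equality of opportunity in supervised learning. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{JX} N.~Jiang and W.~Xie. ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. arXiv:2012.04763, 2020.

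\bibitem{PJ} M.~S. Pydi and V.~Jog. The many faces of adversarial risk. arXiv:2201.08956, 2022.

\bibitem{Sch} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Str} V.~Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36(2):423--439, 1965.

\bibitem{WNH} Y.~Wang, V.~A. Nguyen, and G.~A. Hanasusanto. Wasserstein robust classification with fairness constraints. arXiv:2103.06828, 2021. Journal version: \emph{Manufacturing \& Service Operations Management}, 2024, doi:10.1287/msom.2022.0230.

\bibitem{Xie} W.~Xie. Tractable reformulations of distributionally robust two-stage stochastic programs with $\infty$-Wasserstein distance. arXiv:1908.08454, 2019.

\bibitem{ZYG} L.~Zhang, J.~Yang, and R.~Gao. A short and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362, 2022.

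\end{thebibliography}

\end{document}
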